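\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathbb L}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\FF}{\mathcal F}
\newcommand{\ph}{\varphi}
\newcommand{\QBIC}{\mathrm{QBIC}}
\allowdisplaybreaks
\title[QBIC of nonlinear SEM for diffusion processes]{QBIC of nonlinear SEM for diffusion processes:\\ a fractional and random Schwarz penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
We study structural equation modeling (SEM) for latent diffusion processes with nonlinear structural equations, when one path is sampled $n$ times on a fixed interval. For additive polynomial equations on an arbitrary acyclic path diagram, we determine the marginal quasi-log likelihood up to a term bounded in probability. Although the $q$ parameters are identifiable, the penalty $q\log n$ is wrong. The correct penalty is $(q-d/2+\nu/3)\log n$. Here $d$ counts the parameters that can be imitated by changing the coordinate of a latent process, and the random integer $\nu$ is determined by the inflection points that the latent path visits. The three underlying rates are $n^{1/2}$, $n^{5/12}$ and $n^{1/4}$. We construct a quasi-Bayesian information criterion with this penalty and prove its consistency. When all true paths are nonlinear, it recovers the whole diagram, including the direction of every arrow.
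\end{abstract}
\maketitle

\section{Introduction}
Our subject is model selection in structural equation modeling (SEM) for latent diffusion processes whose relationships may be nonlinear. We begin with the true model. A $p$-dimensional observable process $\X_t$ and a $k$-dimensional latent process $\eta_t$ satisfy
\begin{align}
\X_t=\Lambda_0\eta_t+\varepsilon_t,\qquad
\eta_t=\sum_{i=1}^k f_{i,0}\bigl(\eta_t^{(i)}\bigr)+\zeta_t, \label{model}
\end{align}
where $\Lambda_0\in\R^{p\times k}$ and each $f_{i,0}:\R\to\R^k$ is a polynomial map with $f_{i,0}(0)=0$. The path diagram has an arrow $i\to j$ when the $j$-th component of $f_{i,0}$ is not zero, and it is acyclic. The unique factors are
\begin{align}
\dd\zeta_t=\mu_{1,t}\dd t+\Omega_0^{1/2}\dd W_{1,t},\qquad
\dd\varepsilon_t=\mu_{2,t}\dd t+D_0^{1/2}\dd W_{2,t},\qquad \zeta_0=0,\quad \varepsilon_0=0. \label{noise}
\end{align}
Here $W_1$ and $W_2$ are independent standard Wiener processes, $\Omega_0$ and $D_0$ are diagonal and positive definite, and the drifts are unknown. We observe $\X_{jh_n}$, $0\le j\le n$, where $h_n=T/n$ and $T$ is fixed. Only increments are used, so other non-random initial values amount to a translation of the polynomials.

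There are $M$ candidate models of the same form. Model $m$ specifies an acyclic graph and, for each node $i$, a finite-dimensional linear space $V_i$ of polynomial maps $\R\to\R^k$ whose components vanish except at the children of $i$. Its parameter is $\theta=(\alpha,\beta_1,\dots,\beta_k)$, where $\alpha$ collects the free entries of $(\Lambda,D,\Omega)$ and $\beta_i=f_i'\in V_i$. The parameter space $\Theta_m\subset\R^{q_m}$ is compact and convex with non-empty interior. On it, $D$ and $\Omega=\mathrm{Diag}(\omega_1,\dots,\omega_k)$ are diagonal and positive definite. A constant $\beta_i$ is an ordinary column of path coefficients.

For linear SEM, Kusano and Uchida \cite{KU} expanded the marginal quasi-log likelihood by means of the theory of Eguchi and Masuda \cite{EM}. They obtained consistent quasi-Bayesian information criteria (QBIC) with leading penalty $q_m\log n$, and they added jumps in \cite{KU2}. The aim is to find the path diagram with the largest posterior probability. The linear quasi-likelihood, however, depends on the data only through one covariance matrix. It does not describe a curved relationship, and it cannot tell $1\to2$ from $2\to1$. For independent samples, nonlinear SEM goes back to Kenny and Judd \cite{KJ}; see Wall and Amemiya \cite{WA} for polynomial equations. It is also known that nonlinearity orients the arrows between observed variables; see Peters et al.\ \cite{PMJS} and B\"uhlmann et al.\ \cite{BPE}.

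In this paper we solve the selection problem for \eqref{model}. The answer differs from the linear one. Suppose, for example, that there is one arrow, that it is fitted by a polynomial of degree $d$, and that the true function is nonlinear. Then the Schwarz penalty is
\begin{align}
\Bigl(q-\frac d2+\frac\nu3\Bigr)\log n, \label{pen}
\end{align}
where $\nu$ is the number of inflection points of the true function that the latent parent visits before time $T$. We prove \eqref{pen} for every acyclic diagram, with suitable definitions of $d$ and $\nu$, and we allow overfitted graphs and degrees. The penalty can be estimated, and so can the path of every latent process that has a nonlinear outgoing arrow. The resulting QBIC is consistent. In contrast to the linear case, which of two correct models attracts the posterior mass can depend on the latent path.

Fractional penalties are familiar in non-identifiable models; see Watanabe \cite{Wat}, and Drton et al.\ \cite{Drton} for factor analysis. The cause here is different: nonlinearity turns the volatility of $\X$ into a hidden diffusion. The closest earlier result in this direction is that of Hoffmann \cite{Hof}, who found the optimal rate $n^{1/4}$ for a parameter of a hidden scalar volatility. To our knowledge, neither \eqref{pen} nor the rate $n^{5/12}$ at an inflection point has appeared before.

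The proofs use several known ideas. Singer and Coifman \cite{SC} recover latent It\^o coordinates from local covariances. Our block statistics are variants of those for volatility functionals \cite{JR}, leverage \cite{WM} and volatility of volatility \cite{Vet}. Scores are written as conditional expectations by integration by parts, as in Gobet \cite{Gob}. Likelihood ratios are controlled by tests and Sobolev's inequality, following \cite{Sch,IH,Yos}.

Section 2 lists the notation and assumptions. Section 3 states the expansion, defines the criterion and gives its properties. Section 4 contains examples, and Section 5 contains the proofs.

\section{Notation and assumptions}
We write $v^{(i)}$ for the $i$-th entry of a vector, $e_i$ for the $i$-th unit vector, $v^{\otimes2}=vv^\top$ and $v\wedge w=vw^\top-wv^\top$. Polynomials are given the Euclidean norm of their coefficients. $C^\infty_\uparrow$ is the class of smooth functions that have polynomial growth together with all their derivatives. We put $\Delta_j\X=\X_{jh_n}-\X_{(j-1)h_n}$, and we omit the model index when possible. For $x\in\R^k$, let $B_\theta(x)$ be the matrix with columns $\beta_i(x^{(i)})$, and set
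\begin{align*}
K_\theta(x)=(\mathbb I_k-B_\theta(x))^\top\Omega^{-1}(\mathbb I_k-B_\theta(x)),\quad
\Phi_\theta(x)=K_\theta(x)^{-1},\quad
\Sigma_\theta(x)=\Lambda\Phi_\theta(x)\Lambda^\top+D.
\end{align*}
Thus $\Phi_\theta(\eta_t)$ and $\Sigma_\theta(\eta_t)$ are the spot covariances of $\eta$ and $\X$. Let $\Pi(\theta)=(\Lambda,D,K_\theta)$, where $K_\theta$ is regarded as a polynomial, and let $\Pi_0$ be the true value of this triple.

Model $m$ is \emph{correctly specified} if $\Pi(\theta_{m,0})=\Pi_0$ for some $\theta_{m,0}\in\Theta_m$. By Lemmas \ref{structure} and \ref{rough} below, such a point is unique, and the condition is equivalent to equality of the laws of $\X$ when the drifts are zero. Let $\mathfrak M$ be the set of correctly specified models, and let $\pi_m$ be the prior density on $\Theta_m$.

Node $i$ is called \emph{curved} if $\beta_{i,0}=f_{i,0}'$ is not constant. In that case $\mathcal Z_i$ denotes the finite set of real zeros of $\beta_{i,0}'=f_{i,0}''$, which we call inflection points. We impose the following conditions.
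\begin{enumerate}
\item[\bf{[A]}] The drifts are progressively measurable and $\int_0^T(|\mu_{1,t}|^2+|\mu_{2,t}|^2)\dd t<\infty$ a.s.
\item[\bf{[B]}] Every $\pi_m$ is bounded. For $m\in\mathfrak M$, the point $\theta_{m,0}$ is interior to $\Theta_m$ and $\pi_m$ is bounded away from zero near it.
\item[\bf{[C1]}] Each latent process has three indicators that load on no other latent process. The first loading is $1$ and the other two do not vanish on $\Theta_m$. These indicators are the same in the true model and in all candidates.
\item[\bf{[C2]}] For each curved node, $0\notin\mathcal Z_i$ and $\beta_{i,0}''(z)\ne0$ for all $z\in\mathcal Z_i$.
\end{enumerate}
\begin{remark}
{\bf[C1]} is the classical three-indicator rule. For given degrees, {\bf[C2]} holds for almost all coefficients. By Lemma \ref{structure}, the curved nodes, the sets $\mathcal Z_i$ and {\bf[C2]} do not change if the true functions are replaced by those of $\theta_{m,0}$. No identifiability condition is imposed on the structural part.
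\end{remark}

\section{Main results}
Let $\phi(\cdot\,;A)$ be the density of $N(0,A)$ and put $f(x)=\sum_if_i(x^{(i)})$. The quasi-likelihood is the density of the increments when the drifts are set to zero. Since $x\mapsto x-f(x)$ is a bijection with Jacobian one, it equals
\begin{align}
\LL_{m,n}(\theta)=\int_{\R^{kn}}\prod_{j=1}^n\phi\bigl(\Delta_j(x-f(x));h_n\Omega\bigr)\,
\phi\bigl(\Delta_j\X-\Lambda\Delta_jx;h_nD\bigr)\,\dd x_1\cdots\dd x_n, \label{lik}
\end{align}
where $x_0=0$. For linear $f$, this is the quasi-likelihood of \cite{KU}. Let $\HH_{m,n}=\log\LL_{m,n}$, let $\hat\theta_{m,n}$ maximize it over $\Theta_m$, and define
\begin{align*}
\mathfrak h_{m,n}=\int_{\Theta_m}\LL_{m,n}(\theta)\pi_m(\theta)\dd\theta .
\end{align*}
The posterior probability of Model $m$ is proportional to $\mathfrak p_m\mathfrak h_{m,n}$, with fixed weights $\mathfrak p_m>0$.

Fix $m\in\mathfrak M$, and let $\beta_{i,0}$ refer to $\theta_{m,0}$. For a curved node, let $I_i=\mathcal Z_i\cap\{\eta^{(i)}_t:0\le t\le T\}$ be the set of visited inflection points, and put
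\begin{align*}
V_i^1=\bigl\{\ph\in V_i:\ph\wedge\beta_{i,0}'\equiv0\bigr\},\qquad
V_i^2=\bigl\{\ph\in V_i^1:\ph(z)=0\ \text{for all } z\in I_i\bigr\}.
\end{align*}
For the other nodes put $V_i^1=V_i^2=\{0\}$. Regard $V^1=\bigoplus_iV_i^1$ and $V^2=\bigoplus_iV_i^2$ as subspaces of $\R^{q_m}$, and define
\begin{align*}
d_m=\dim V^1,\qquad \nu_m=\dim V^1-\dim V^2,\qquad
\lambda_m=q_m-\frac{d_m}2+\frac{\nu_m}3 .
\end{align*}

\begin{theorem}\label{expansion}
Under {\bf[A]}, {\bf[B]}, {\bf[C1]} and {\bf[C2]}, for $m\in\mathfrak M$, as $n\to\infty$,
\begin{align*}
-2\log\mathfrak h_{m,n}=-2\HH_{m,n}(\hat\theta_{m,n})+\lambda_m\log n+O_p(1),
\end{align*}
and $\HH_{m,n}(\hat\theta_{m,n})=\HH_{m,n}(\theta_{m,0})+O_p(1)$.
\end{theorem}

The spaces have the following meaning. The spot covariance reveals the point $\beta_i(\eta_t^{(i)})$ on the curve $\beta_i(\R)$. A perturbation outside $V^1$ changes $\alpha$ or moves one of these curves. A perturbation in $V^1$ slides points along a curve, and a change of the latent coordinate can imitate it. This imitation fails at an inflection point, where the curve turns back, unless the turning point stays in place. Accordingly, let $R_n$ be the symmetric matrix that acts as
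\begin{align*}
n^{-1/2}\ \text{on }(V^1)^\perp,\qquad n^{-5/12}\ \text{on }V^1\cap(V^2)^\perp,\qquad n^{-1/4}\ \text{on }V^2 .
\end{align*}
Then $\det R_n=n^{-\lambda_m/2}$.

\begin{theorem}\label{rates}
Under the assumptions of Theorem \ref{expansion}, the following hold for $m\in\mathfrak M$.
\begin{enumerate}
\item[(i)] $R_n^{-1}(\hat\theta_{m,n}-\theta_{m,0})=O_p(1)$.
\item[(ii)] These rates are exact: $\HH_{m,n}(\theta_{m,0}+R_nu_n)-\HH_{m,n}(\theta_{m,0})=o_p(1)$ whenever $u_n\to0$.
\item[(iii)] There are $c>0$ and statistics $\hat\eta_t^{(i)}$ with $\sup_{t\le T}|\hat\eta_t^{(i)}-\eta_t^{(i)}|=O_p(n^{-c})$ for every curved node.
\item[(iv)] There is a statistic $\hat\lambda_{m,n}$ with $\PP(\hat\lambda_{m,n}=\lambda_m)\to1$.
\end{enumerate}
\end{theorem}

The statistic $\hat\lambda_{m,n}$ is given in \eqref{lambdahat}. It is defined for every candidate and lies in $[q_m/2,q_m]$. We set
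\begin{align*}
\QBIC^{(m)}_n=-2\HH_{m,n}(\hat\theta_{m,n})+\hat\lambda_{m,n}\log n .
\end{align*}

\begin{theorem}\label{selection}
Assume {\bf[A]}, {\bf[B]}, {\bf[C1]}, {\bf[C2]} and $\mathfrak M\ne\emptyset$. Let $\mathfrak M^*$ be the set of minimizers of $\lambda_m$ over $\mathfrak M$.
\begin{enumerate}
\item[(i)] The posterior probability of each $m\notin\mathfrak M$ is $o_p(n^{-L})$ for every $L>0$.
\item[(ii)] The posterior probability of $\mathfrak M^*$ tends to one in probability. With probability tending to one, every minimizer of $\QBIC_n^{(m)}$ belongs to $\mathfrak M^*$.
\end{enumerate}
\end{theorem}

No nesting of the candidates is required. The last theorem concerns the direction of the arrows.

\begin{theorem}\label{direction}
In the setting of Theorem \ref{selection}, suppose that every non-zero component of every $f_{i,0}$ in \eqref{model} is nonlinear. Then each $\theta_{m,0}$, $m\in\mathfrak M$, gives the true $\Omega_0$ and the true functions $f_{i,0}$.

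Suppose further that the candidates share the same $\alpha$ and correspond to distinct choices of an acyclic graph and a degree for each arrow, all polynomials up to that degree being allowed. If $m^*\in\mathfrak M$ has the true graph and the true degrees, then $\mathfrak M^*=\{m^*\}$.
\end{theorem}

\begin{remark}
The remainder in Theorem \ref{expansion} is $O_p(1)$, as in \cite{KU2}; we do not identify the constant term. Products of different latent processes and degenerate inflection points are not covered.
\end{remark}

\section{Examples}
\subsection{One arrow}
Let $k=2$ and $\eta^{(2)}=f(\eta^{(1)})+\zeta^{(2)}$, where $f$ ranges over the polynomials of degree at most $d$ with $f(0)=0$. If the true $f$ is linear, then $\lambda=q$. Otherwise $V^1=V_1$ has dimension $d$. There are at most $d-2$ inflection points, and the evaluations at them are linearly independent on $V_1$. This gives \eqref{pen}. For a true cubic fitted by cubics, $\lambda=q-7/6$ if the inflection point is visited, and $\lambda=q-3/2$ if it is not. By Theorems \ref{selection} and \ref{direction}, a model with the reversed arrow is rejected whenever the true $f$ is nonlinear.

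\subsection{Two arrows from one node}
Model 1 in \cite{KU} has three latent processes, arrows $1\to2$ and $1\to3$, and $22$ parameters. Make the first path quadratic and the second cubic, both in the truth and in the model, so that $q=25$. Then $\mathcal Z_1=\emptyset$ and $V^1=\{v\beta_{1,0}':v\text{ affine}\}$. Hence $\lambda=24$.

\subsection{A random posterior mode}
Take one arrow with true slope $\beta_0(z)=(z+1)^2(z-2)^2$, so that $\mathcal Z_1=\{-1,\frac12,2\}$. In Model 1 the slope is any polynomial of degree at most $4$. In Model 2 it is $(z+1)(z-2)$ times any polynomial of degree at most $5$. Both models are correctly specified, and $q_2=q_1+1$. Let $N$ be the number of points of $\{-1,2\}$ that $\eta^{(1)}$ visits. Then $\lambda_2-\lambda_1=\frac12-\frac N3$, and
\begin{align*}
\log(\mathfrak h_{2,n}/\mathfrak h_{1,n})=\Bigl(\frac N6-\frac14\Bigr)\log n+O_p(1).
\end{align*}
The posterior and the QBIC select the larger model on $\{N=2\}$ and the smaller one on $\{N<2\}$. With zero drifts, for instance, both events have positive probability. The penalty $q\log n$ selects Model 1 on both, so it misses the posterior mode with a probability that does not vanish.

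\section{Proof}
After rescaling time we take $T=1$. Let $\PP_\theta$ be the law of $(\eta,\varepsilon)$ with parameter $\theta$ and zero drifts, and let $\PP_0$ be the law with the true values and zero drifts. A Wiener process plus a progressively measurable, a.s.\ square integrable drift has a law that is absolutely continuous with respect to Wiener measure \cite[Theorem 7.4]{LS}. By {\bf[A]}, all $O_p$ and $o_p$ statements therefore pass from $\PP_0$ to the true law. From now on the drifts are zero.

Let $\FF_t$ be the filtration of $(\eta,\varepsilon)$. Under $\PP_\theta$, $\eta_t$ is a polynomial in the Brownian motion $\zeta_t$ and conversely, with coefficients bounded in $\theta$. Hence, for $G\in C^\infty_\uparrow$, $G(\eta_t)$ is an It\^o process whose coefficients are $C^\infty_\uparrow$ functions of $\eta_t$. We write $\Sigma_t=\Sigma_\theta(\eta_t)$, and $\X^c$ is the martingale part of $\X$. The indicators with loading $1$ in {\bf[C1]} form a vector $Y_t$, which equals $\eta_t$ plus an independent Brownian motion.

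For an $\FF_s$-measurable $a>0$, we write $U=O_s(a)$ if for every $\ell\ge2$
\begin{align*}
\EE_\theta\bigl[|U|^\ell\,\big|\,\FF_s\bigr]\le Ca^\ell(1+|\eta_s|)^C,
\end{align*}
where $C$ does not depend on $n$, $\theta$, $s$ or the running indices. For $s=0$ we write $O_*(a)$. An event is \emph{negligible} if its $\PP_\theta$-probability is $O(n^{-L})$ for every $L$, uniformly in the $\theta$ under consideration. Suppose that $U_j$ is $\FF_{s_{j+1}}$-measurable, centered given $\FF_{s_j}$, and $O_{s_j}(a_j)$. Since $\sup_t|\eta_t|=O_*(1)$, the Burkholder--Rosenthal inequality gives
\begin{align}
\Bigl\|\sum_jU_j\Bigr\|_\ell\le C\Bigl\|\Bigl(\sum_ja_j^2\Bigr)^{1/2}\Bigr\|_{2\ell}. \label{BR}
\end{align}
By Burkholder's inequality, the same holds if the $a_j$ are non-random and only $U_j=O_*(a_j)$ is known.

\begin{lemma}\label{structure}
(i) There are $C^\infty_\uparrow$ functions, common to all models, that map $\Sigma_\theta(x)$ to $\Lambda$, $D$, $\Phi_\theta(x)$ and $K_\theta(x)$. For each model there are such functions that map $\Sigma_\theta(x)$ to $\alpha$ and to $\beta_i(x^{(i)})$. Within a model, $|\theta-\bar\theta|\le C|\Pi(\theta)-\Pi(\bar\theta)|$.

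(ii) If $\Pi(\theta)=\Pi_0$, then $\PP_\theta=\PP_0$, and there is an invertible matrix $A$ with $\beta_i'=Af_{i,0}''$ for all $i$.
\end{lemma}
\begin{proof}
(i) $\Phi=\Phi_\theta(x)$ is the covariance matrix of the solution of $y=B_\theta(x)y+z$ with $z\sim N(0,\Omega)$. In a topological order, the conditional variance of $y^{(j)}$ given any earlier coordinates is at least $\omega_j$. So all principal minors of $\Phi$ are bounded away from zero.

If $a,b,c$ are the three indicators of node $i$, with $a$ first, then $\Phi_{ii}=\Sigma_{ab}\Sigma_{ac}/\Sigma_{bc}$. The off-diagonal entries of $\Phi$ are entries of $\Sigma$. The covariance between $Y$ and an indicator outside $Y$ is a row of $\Lambda\Phi$, which gives $\Lambda$ and then $D$. Regression of $y^{(j)}$ on its parents in the graph of the model gives $\omega_j$ and the $j$-th row of $B_\theta(x)$.

All these formulas are rational, with denominators bounded away from zero. Modifying $t\mapsto1/t$ near $0$ turns them into $C^\infty_\uparrow$ functions. The Lipschitz bound follows because finitely many values determine a polynomial of bounded degree.

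(ii) The map $x\mapsto\Omega^{-1/2}(x-f(x))$ is an isometry from $\R^k$ with the Riemannian metric $K_\theta$ onto Euclidean space. It fixes $0$ and sends $\eta$ to a standard Wiener process. Two such maps with the same metric differ by an orthogonal matrix. This gives $\PP_\theta=\PP_0$. Differentiating twice in $x^{(i)}$ gives the second claim.
\end{proof}

Put $\bar h=\lfloor\sqrt n\rfloor/n$ and $s_b=b\bar h$. We call $[s_b,s_{b+1}]$ a \emph{short block}; incomplete blocks at the end of $[0,1]$ are always discarded. With sums over the increments in the block, let
\begin{align*}
\check\Sigma_b=\bar h^{-1}\sum_j(\Delta_j\X)^{\otimes2},\qquad
N_b=\bar h^{-1}\sum_j\Bigl\{(\Delta_j\X^c)^{\otimes2}-\int_{(j-1)/n}^{j/n}\Sigma_t\dd t\Bigr\}.
\end{align*}
For a fixed node $i$, apply to $\check\Sigma_b$ the functions of Lemma \ref{structure} that give $\beta_i$ and $\Phi_{ii}$, and call the results $\check\beta_b$ and $\check\sigma_b^2$. We choose the second function to be bounded away from zero. For $b\ge1$ set
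\begin{align*}
\check\beta_b'=\frac{2}{\bar h\,\check\sigma_{b-1}^2}\bigl(\check\beta_b-\check\beta_{b-1}\bigr)\bigl(Y^{(i)}_{s_{b+1}}-Y^{(i)}_{s_b}\bigr).
\end{align*}

\begin{lemma}\label{blocks}
$N_b$ is centered given $\FF_{s_b}$ and is $O_{s_b}(n^{-1/4})$. For $\psi\in C^\infty_\uparrow$,
\begin{align}
\psi(\check\Sigma_b)=\bar h^{-1}\int_{s_b}^{s_{b+1}}\psi(\Sigma_t)\dd t+\partial\psi(\Sigma_{s_b})[N_b]+O_{s_b}(n^{-1/2}). \label{block}
\end{align}
In particular, $\psi(\check\Sigma_b)-\psi(\Sigma_{s_b})$ is $O_{s_b}(n^{-1/4})$ and its conditional mean is $O_{s_b}(n^{-1/2})$. Moreover,
\begin{align}
\check\beta'_b=O_*(1),\qquad \EE_\theta[\check\beta_b'\,|\,\FF_{s_b}]=\beta_i'(\eta^{(i)}_{s_b})+O_*(n^{-1/4}). \label{lev}
\end{align}
\end{lemma}
\begin{proof}
The summands in $N_b$ are martingale differences of order $1/n$, which gives its size. The drift of $\X$ contributes $O_{s_b}(n^{-1/2})$ to $\check\Sigma_b$. Both $\check\Sigma_b-\Sigma_{s_b}$ and $\Sigma_t-\Sigma_{s_b}$ are $O_{s_b}(n^{-1/4})$ on the block. Taylor's formula at $\Sigma_{s_b}$ now gives \eqref{block}, and It\^o's formula gives the statement after it. The first part of \eqref{lev} follows.

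Let $\Delta Y$ be the increment of $Y^{(i)}$ over the block, and write $\beta_t=\beta_i(\eta_t^{(i)})$. By \eqref{block},
\begin{align*}
\check\beta_b-\check\beta_{b-1}=\bar h^{-1}\int_{s_b}^{s_{b+1}}(\beta_t-\beta_{s_b})\dd t+\partial\psi(\Sigma_{s_b})[N_b]+(\beta_{s_b}-\check\beta_{b-1})+O_*(n^{-1/2}).
\end{align*}
Multiply by $\Delta Y$ and condition on $\FF_{s_b}$. The first term gives $\frac12\bar h(\beta_i'\Phi_{ii})(\eta_{s_b})+O_*(n^{-3/4})$. For the second, consider the conditional covariance of a summand of $N_b$ with $\Delta_j\X^c$. It is zero when the volatility is frozen over that step, so it is $O_*(n^{-2})$. Together with the drift of $Y$, the second term gives $O_*(n^{-3/4})$. The last two terms also give $O_*(n^{-3/4})$. Since $\check\sigma^2_{b-1}=\Phi_{ii}(\eta_{s_b})+O_*(n^{-1/4})$, we obtain \eqref{lev}.
\end{proof}

\begin{lemma}\label{rough}
There are $\gamma\in(0,1/5]$ and a statistic $\tilde\Pi$, common to all models, such that $|\tilde\Pi-\Pi(\theta)|\le n^{-\gamma}$ outside a negligible event. For each model there are also statistics $\tilde\beta^a_{i,t}$, based on the observations up to time $t$, such that outside a negligible event
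\begin{align*}
\bigl|\tilde\beta^a_{i,t}-\partial^a\beta_i(\eta_t^{(i)})\bigr|\le n^{-\gamma}\qquad(n^{-\gamma}\le t\le1,\ a\ge0).
\end{align*}
\end{lemma}
\begin{proof}
Let $G=G_\theta$ be a family of $C^\infty_\uparrow$ functions with bounds uniform in $\theta$. Call it \emph{recoverable} if, for some $\gamma\in(0,1/5]$, adapted statistics $\tilde G_t$ satisfy $\sup_{t\ge n^{-\gamma}}|\tilde G_t-G(\eta_t)|\le n^{-\gamma}$ outside a negligible event. By Lemma \ref{blocks}, Markov's inequality and a union bound, $\psi\circ\Sigma_\theta$ is recoverable from the last complete short block. Sums and products of recoverable families are recoverable.

Let $G$ be scalar and recoverable with exponent $\gamma$. Put $h'=\lceil n^{1-\gamma}\rceil/n$ and $N=\lceil n^{\gamma/2}\rceil$. At a sampling time $t$, sum the products of the increments of $\tilde G$ and $Y$ over the last $N$ intervals of length $h'$, and divide by $Nh'$. With $G(\eta)$ in place of $\tilde G$, It\^o's formula shows that the result is
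\begin{align*}
(\Phi_\theta\nabla G)(\eta_t)+O_*\bigl(N^{-1/2}+(Nh')^{1/2}\bigr)=(\Phi_\theta\nabla G)(\eta_t)+O_*(n^{-\gamma/4}).
\end{align*}
Outside a negligible event, the use of $\tilde G$ adds at most $n^{-\gamma}O_*(h'^{-1/2})=O_*(n^{-\gamma/2})$. So $\Phi_\theta\nabla G$ is recoverable with exponent $\gamma/5$. Hence $\nabla G=K_\theta\Phi_\theta\nabla G$ is recoverable.

By induction, all derivatives of the polynomials $K_\theta$ and $\beta_i$ are recoverable, and only finitely many of them are non-zero. At $t=n^{-\gamma}$ we have $\eta_t=O_*(n^{-\gamma/2})$, so the estimates at that time give the Taylor coefficients of $K_\theta$ at $0$. Decreasing $\gamma$ finishes the proof.
\end{proof}

For $\rho>0$ put $g_\rho(y)=(1+|y|/\rho)^{-2}$.

\begin{lemma}\label{occupation}
Let $\tau_j$ be an equally spaced grid in $[0,1]$ with mesh $H\le\rho$. If $U_j=O_{\tau_j}(1)$ is $\FF_{\tau_{j+1}}$-measurable, then for every $i$ and $z$,
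\begin{align*}
\sum_jg_\rho(\eta^{(i)}_{\tau_j}-z)|U_j|=O_*(\rho/H).
\end{align*}
\end{lemma}
\begin{proof}
Write $g_j=g_\rho(\eta^{(i)}_{\tau_j}-z)$. Given $\FF_s$ and the other components of $\zeta$, the variable $\eta_t^{(i)}$ is normal with variance $\omega_i(t-s)$. Hence
\begin{align*}
\sum_{l\ge j}\EE_\theta[g_l\,|\,\FF_{\tau_j}]\le1+C\rho\sum_{1\le l\le1/H}(lH)^{-1/2}\le C\rho/H .
\end{align*}
Expanding the power and conditioning repeatedly, we get $\EE_\theta(\sum_jg_j)^\ell\le\ell!\,(C\rho/H)^\ell$ for integers $\ell$. Now split $|U_j|$ into its conditional mean and a centered part, and use \eqref{BR}.
\end{proof}

Fix $m\in\mathfrak M$, write $\theta_0=\theta_{m,0}$, and put $r=n^{-1/6}$. Fix also subsets $I_i\subset\mathcal Z_i$, and let $E$ be the event that these are the sets of visited inflection points. There are finitely many such events, so it suffices to work on $E$. The spaces $V^2_i$ and the matrix $R_n$ are then non-random.

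We shall use the following fact. The process $\eta^{(i)}$ has locally bounded drift and spot variance at least $\omega_i$. After localization and a Girsanov transformation, it is a time-changed Brownian motion. Also $\eta_1^{(i)}$ has a density. Therefore, a.s., each $z\in\mathcal Z_i$ either lies outside the range of $\eta^{(i)}$, or lies in its interior and has positive local time.

\begin{lemma}\label{tests}
For all $L,\epsilon>0$ there are constants $a,C>0$ and events $A_n$, determined by the observations, with the following properties.
\begin{enumerate}
\item[(i)] $\limsup_n\PP_0(E\setminus A_n)\le\epsilon$.
\item[(ii)] $\PP_\theta(A_n)\le C(1+|R_n^{-1}(\theta-\theta_0)|)^{-L}$ for all $\theta\in\Theta$.
\item[(iii)] $A_n$ is negligible for $|\theta-\theta_0|>Cn^{-\gamma}$. The event that $A_n$ occurs and some curved $\eta^{(i)}$ comes within $a$ of $\mathcal Z_i\setminus I_i$ is negligible for $\theta\in\Theta$.
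\end{enumerate}
\end{lemma}
\begin{proof}
We define $A_n$ by finitely many conditions involving a constant $\kappa$, and (i) will hold when $\kappa$ is large. For a bounded non-random $y=y(\theta)\ge0$, write $y\prec n^{-c}$ if $y1_{A_n}=O_*(n^{-c})$. This implies $\PP_\theta(A_n)\le C(1+n^cy)^{-L}$. Negligible events may be ignored in proving such a relation.

\emph{Step 1: localization.} We require $|\tilde\Pi-\Pi_0|\le n^{-\gamma}$. By Lemmas \ref{structure} and \ref{rough}, this gives the first part of (iii), and from now on $|\theta-\theta_0|\le Cn^{-\gamma}$. Let $i$ be curved and $n_i=\deg\beta_{i,0}$. The map $\partial^{n_i-1}\beta_{i,0}$ is affine and not constant. For $t\ge n^{-\gamma}$, let $\tilde\eta_t^{(i)}$ be the least squares solution $z$ of
\begin{align}
\partial^{n_i-1}\beta_{i,0}(z)=\tilde\beta_{i,t}^{\,n_i-1}, \label{track}
\end{align}
and let $\tilde\eta_t^{(i)}=0$ for smaller $t$. This process is adapted, and outside a negligible event
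\begin{align}
\sup_t|\tilde\eta_t^{(i)}-\eta_t^{(i)}|\le n^{-\gamma/3}. \label{trackerr}
\end{align}
We require that $\tilde\eta^{(i)}$ stay at distance at least $1/\kappa$ from $\mathcal Z_i\setminus I_i$. Then (iii) holds with $a=1/(2\kappa)$.

By Lemmas \ref{structure} and \ref{blocks}, the average $\check\alpha$ of the block estimates of $\alpha$ is $\alpha+O_*(n^{-1/2})$. We require $|\check\alpha-\alpha_0|\le\kappa n^{-1/2}$, and obtain
\begin{align}
|\alpha-\alpha_0|\prec n^{-1/2}. \label{r1}
\end{align}
In the remaining steps we fix a node $i$, drop it from $\beta_i$ and $\beta_{i,0}$, and put $\ph=\beta-\beta_0$. The component of $\ph$ orthogonal to $V_i^1$ is denoted by $\ph^\perp$.

\emph{Step 2: a curved node near its starting point.} By {\bf[C2]}, some component $\beta_0^{(l)}$ has a non-vanishing derivative on an interval $[-3a_1,3a_1]$. Take $\iota\in C^\infty_\uparrow(\R^k)$, depending on the $l$-th coordinate only, with $\iota(\beta_0(z))=z$ on this interval. Define there the linear operators
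\begin{align*}
\mathcal N_1\ph=\ph-v_\ph\beta_0',\qquad \mathcal N_2\ph=\ph'-v_\ph\beta_0'',\qquad\text{where } v_\ph=\ph^{(l)}/(\beta_0^{(l)})' .
\end{align*}
For $|z|\le2a_1$ we have $\iota(\beta(z))=z+v_\ph(z)+O(|\ph|^2)$, and so
\begin{align}
\beta-\beta_0\circ\iota\circ\beta=\mathcal N_1\ph+O(|\ph|^2),\qquad
\beta'-\beta_0'\circ\iota\circ\beta=\mathcal N_2\ph+O(|\ph|^2). \label{lin}
\end{align}
The function $\mathcal N_1\ph$ vanishes on a subinterval if and only if $\ph\in V_i^1$. In that case $\mathcal N_2\ph=v_\ph'\beta_0'$. If this also vanishes on a subinterval and $\ph(0)=0$, then $v_\ph=0$ and $\ph=0$.

Take a continuous $\chi\ge0$ supported in $[-a_1,a_1]$ with $\chi(0)>0$, and write $z_b=\tilde\eta^{(i)}_{s_b}$. For $\psi,\bar\psi\in V_i$, with sums over $b\ge1$, set
\begin{align*}
T_1(\psi)&=\bar h\sum_b\chi(z_b)\bigl\langle\mathcal N_1\psi(z_b),\,\check\beta_b-\beta_0(\iota(\check\beta_b))\bigr\rangle,\\
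T_2(\psi)&=\bar h\sum_b\chi(z_b)\bigl\langle\mathcal N_2\psi(z_b),\,\check\beta_b'-\beta_0'(\iota(\check\beta_b))\bigr\rangle+\bigl\langle\psi(0),\check\beta_0-\beta_0(0)\bigr\rangle,\\
Q_1(\psi,\bar\psi)&=\bar h\sum_b\chi(z_b)\langle\mathcal N_1\psi,\mathcal N_1\bar\psi\rangle(z_b),\\
Q_2(\psi,\bar\psi)&=\bar h\sum_b\chi(z_b)\langle\mathcal N_2\psi,\mathcal N_2\bar\psi\rangle(z_b)+\langle\psi(0),\bar\psi(0)\rangle .
\end{align*}
Here $\check\beta_0$ is the estimate from the first short block. The weights are bounded and $\FF_{s_b}$-measurable. Lemma \ref{blocks}, \eqref{BR}, \eqref{trackerr} and \eqref{lin} give, for $|\psi|\le1$,
\begin{align*}
T_1(\psi)&=Q_1(\psi,\ph)+O\bigl(|\ph|^2+n^{-\gamma/3}|\ph^\perp|\bigr)+O_*(n^{-1/2}),\\
T_2(\psi)&=Q_2(\psi,\ph)+O\bigl(n^{-\gamma/3}|\ph|\bigr)+O_*(n^{-1/4}).
\end{align*}
We require, for all $|\psi|=1$,
\begin{align*}
|T_1(\psi)|\le\kappa n^{-1/2},\quad |T_2(\psi)|\le\kappa n^{-1/4},\quad
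Q_1(\psi,\psi)\ge|\psi^\perp|^2/\kappa,\quad (Q_1+Q_2)(\psi,\psi)\ge1/\kappa .
\end{align*}
Under $\PP_0$, the sums in $Q_1$ and $Q_2$ converge in probability to integrals along the continuous, non-constant path $\eta^{(i)}$. By the remarks after \eqref{lin}, the limit of $Q_1$ has kernel $V_i^1$, and that of $Q_1+Q_2$ is positive definite. So these requirements are compatible with (i). Evaluating $T_1+T_2$ at $\ph/|\ph|$, and then $T_1$ at $\ph^\perp/|\ph^\perp|$, we obtain
\begin{align}
|\ph|\prec n^{-1/4},\qquad |\ph^\perp|\prec n^{-1/2}. \label{r2}
\end{align}

\emph{Step 3: a visited inflection point.} Let $z\in I_i$, $e=2\beta_0''(z)/|\beta_0''(z)|^2$ and $\xi=\langle e,\ph(z)\rangle$. We shall arrange that
\begin{align}
|\xi|\prec n^{-5/12}. \label{r3}
\end{align}
By \eqref{r2}, we may assume $|\ph|\le n^{-6/25}$. Put $\delta=|\ph|+n^{-1/4}$ and $\rho=r+|\xi|^{1/2}$. Then $\rho^2\le C\delta$, and $\delta\le r$ for large $n$. Taylor's formula gives
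\begin{align}
\langle e,\beta(z+y)-\beta_0(z)\rangle=\xi+y^2+O\bigl((\delta|y|+|y|^3)(1+|y|)^C\bigr). \label{fold}
\end{align}

A \emph{long block} consists of $\lfloor n^{1/6}\rfloor$ short blocks and has length $H\sim r^2$. Group $l$ consists of the five long blocks that follow $\tau_l=5lH$. Let $U_0,\dots,U_4$ be the averages of $\langle e,\check\beta_b-\beta_0(z)\rangle$ over these five blocks. Put $s=\tau_l+H$, and take $\check\sigma^2$ from the last short block before $s$. For a small $a_2$ and a large $\kappa_1$, define
\begin{align*}
J_l=1\bigl\{|U_0|\le\kappa_1H,\ |\tilde\eta^{(i)}_{\tau_l}-z|\le a_2\bigr\},\qquad
\Xi_l=U_1+\frac94\check\sigma^2H-\frac{(U_4-U_1)(U_3-U_2)}{4\check\sigma^2H}.
\end{align*}
We require
\begin{align}
\sum_lJ_l\ge\frac1{\kappa r},\qquad \Bigl|\sum_lJ_l\Xi_l\Bigr|\le\kappa r^{3/2}. \label{foldtest}
\end{align}

We first compute the conditional mean of $\Xi_l$. Let $y=\eta^{(i)}_s-z$, $\sigma^2=\Phi_{ii}(\eta_s)$ and $\varpi_l=1+|y|/\rho$. Freeze all diffusion coefficients at time $s$. For $t\le4H$ this gives $\eta^{(i)}_{s+t}-z=y+\sigma\bar W_t+O_s(r^2)$, with a standard Wiener process $\bar W$. Freezing changes the term $\partial\psi(\Sigma_{s_b})[N_b]$ in \eqref{block} by a martingale difference of size $O_s(rn^{-1/4})$. It therefore changes the average over a long block by $O_s(r^3)$. Since $n^{-1/2}=r^3$, \eqref{block} and \eqref{fold} yield, for $1\le j\le4$,
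\begin{align}
U_j=\xi+P_j+G_j+O_s(\varpi_l^3\rho\delta),\qquad P_j=H^{-1}\int_{(j-1)H}^{jH}(y+\sigma\bar W_t)^2\dd t. \label{U}
\end{align}
Here $G_j=O_s(r^2)$ is an average of centered quadratic forms, each in one normalized Wiener increment from the $j$-th long block. Given $\FF_s$, the $G_j$ are independent and uncorrelated with $\bar W_t$, and their covariance with $\bar W_t^2$ is $O_s(1/n)$. Also $P_j-P_{j'}=O_s(\varpi_l\rho r)$.

For $t\le t'$ we have $\EE[\bar W_t\bar W_{t'}]=t$ and $\EE[\bar W_t^2\bar W_{t'}^2]=tt'+2t^2$. Hence
\begin{align*}
\EE_\theta[P_1\,|\,\FF_s]=y^2+\tfrac12\sigma^2H,\qquad
\EE_\theta[(P_4-P_1)(P_3-P_2)\,|\,\FF_s]=4y^2\sigma^2H+11\sigma^4H^2 .
\end{align*}
Thus the terms in $y^2$ and in $\sigma^2H$ cancel in the mean of $\Xi_l$. Using \eqref{U}, $\delta\le r$ and $\check\sigma^2-\sigma^2=O_{\tau_l}(n^{-1/4})$, we get
\begin{align}
\EE_\theta[\Xi_l\,|\,\FF_s]=\xi+\varpi_l^6\,O_{\tau_l}(\rho^2\delta/r),\qquad
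\Xi_l-\EE_\theta[\Xi_l\,|\,\FF_s]=O_s(\varpi_l^6\rho^2). \label{Xi}
\end{align}

Next we sum over the selected groups. Let $y_l=\eta^{(i)}_{\tau_l}-z$. By \eqref{trackerr}, we may multiply $J_l$ by $1\{|y_l|\le2a_2\}$. By \eqref{block},
\begin{align}
U_0=\langle e,\beta(z+y_l)-\beta_0(z)\rangle+O_{\tau_l}\bigl(r(|y_l|+r)\bigr). \label{U0}
\end{align}
If $a_2$ is small and $|y_l|\le2a_2$, the first term is at least $\xi+y_l^2/2-C\delta|y_l|$. So $J_l=1$ forces $|y_l|\le\rho\,O_{\tau_l}(1)$, and consequently $J_l\varpi_l^{12}\le g_\rho(y_l)\,O_{\tau_l}(1)$. Since $J_l$ is $\FF_s$-measurable, \eqref{Xi}, \eqref{BR} and Lemma \ref{occupation} give
\begin{align}
\sum_lJ_l\Xi_l=\xi\sum_lJ_l+O_*\bigl(\rho^3\delta r^{-3}+\rho^{5/2}r^{-1}\bigr). \label{sum}
\end{align}
On $A_n$, it follows from \eqref{foldtest} and $|\xi|\le C\delta$ that
\begin{align*}
|\xi|\le O_*\bigl(\rho^3\delta r^{-2}+\rho^{5/2}\bigr)
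\le O_*\bigl(r\delta+|\xi|(\delta^{3/2}r^{-2}+\delta^{1/4})\bigr)
\le O_*\bigl(r\delta+|\xi|n^{-2/75}\bigr).
\end{align*}
Outside a negligible event, the last term can be absorbed into the left side. Since $\delta\prec n^{-1/4}$, we obtain \eqref{r3}.

It remains to check that \eqref{foldtest} is compatible with (i). Work under $\PP_0$ on $E$, and call a group \emph{close} if $\eta^{(i)}$ comes within $r$ of $z$ during it. The number of close groups is at least $(5H)^{-1}\int_0^11\{|\eta_t^{(i)}-z|\le r\}\dd t-1$. The local time at $z$ is positive, so $r$ times this number has a positive lower limit a.s.

By \eqref{U0}, there are $\FF_{\tau_{l+1}}$-measurable variables $Z_l=O_{\tau_l}(1)$, not depending on $\kappa_1$, such that $|y_l|\le rZ_l$ and $|U_0|\le HZ_l$ for each close group. Outside a negligible event, a close group therefore has $J_l=1$ unless $Z_l>\kappa_1$. By Lemma \ref{occupation}, the number of these exceptions is at most
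\begin{align*}
\kappa_1^{-1}\sum_lg_r(y_l)(1+Z_l)^3=\kappa_1^{-1}O_*(1/r).
\end{align*}
Choosing first $\kappa_1$ and then $\kappa$ large takes care of the first condition in \eqref{foldtest}. The second follows from \eqref{sum} with $\xi=0$, $\rho=r$ and $\delta=r^{3/2}$.

\emph{Step 4: a node that is not curved.} Now $\beta_0$ is constant. Let $\bar d\ge1$ bound the degrees in $V_i$, and divide $[0,1]$ into $N\ge4\bar dL$ equal intervals $\mathcal I$. By \eqref{block},
\begin{align*}
\bar h\sum_{s_b\in\mathcal I}(\check\beta_b-\beta_0)=\int_{\mathcal I}\ph(\eta_t^{(i)})\dd t+O_*(n^{-1/2}).
\end{align*}
We require that each left side have norm at most $\kappa n^{-1/2}$. Let $P$ be a component of $\ph/|\ph|$ of largest norm, and put $\varrho=\sqrt n|\ph|$. On $A_n$ we have $|\int_{\mathcal I}P(\eta_t^{(i)})\dd t|\le O_*(1)/\varrho$ for all $\mathcal I$.

On $\mathcal I=[s,s+1/N]$, split $\zeta^{(i)}$ into a Brownian bridge and a linear part. Then $\eta^{(i)}_t=y_t+G(N\omega_i)^{1/2}(t-s)$, where $G$ is standard normal and independent of $\FF_s$ and of the process $y$. The integral $\int_{\mathcal I}P(\eta_t^{(i)})\dd t$ is a polynomial in $G$. Its coefficients arise from those of $P$ through a triangular matrix. The diagonal of this matrix is bounded away from zero, and its entries are at most $C(1+\sup|y_t|)^{\bar d}$. So one coefficient has modulus at least $c(1+\sup|y_t|)^{-C}$.

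A polynomial $Q$ of degree at most $\bar d$ satisfies $\PP(|Q(G)|\le x)\le C(x/\|Q(G)\|_2)^{1/\bar d}$; see Carbery and Wright \cite{CW}. Hence
\begin{align*}
\PP_\theta\Bigl(\Bigl|\int_{\mathcal I}P(\eta_t^{(i)})\dd t\Bigr|\le x\,\Big|\,\FF_s\Bigr)\le Cx^{1/\bar d}(1+|\eta_s|)^C .
\end{align*}
The event $\sup_t(1+|\eta_t|)^C>x^{-1/(2\bar d)}$ has probability $O(x^\ell)$ for every $\ell$. Conditioning successively, we see that all $N$ integrals have modulus at most $x$ with probability at most $Cx^{N/(2\bar d)}$. The choice $x=\varrho^{-1/2}$ gives
\begin{align}
\PP_\theta(A_n)\le C(1+\sqrt n|\ph|)^{-L}. \label{r4}
\end{align}

Finally, let $i$ be curved and $\psi\in V_i^1$. For $z\in I_i$, dividing $\psi\wedge\beta_0'\equiv0$ by the distance to $z$ shows that $\psi(z)$ is a multiple of $\beta_0''(z)$. So the functionals $\psi\mapsto\langle e,\psi(z)\rangle$, $z\in I_i$, have common kernel $V_i^2$ in $V_i^1$. Now (ii) follows from \eqref{r1}, \eqref{r2}, \eqref{r3} and \eqref{r4}.
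\end{proof}

The next lemma shows that the data contain no more information than these tests extract, up to constants.

\begin{lemma}\label{score}
In every model, $\partial_\theta\HH_n(\theta)=O_*(\sqrt n)$. In the setting of Lemma \ref{tests},
\begin{align*}
1_{A_n}R_n\partial_\theta\HH_n(\theta)=O_*\bigl(1+|R_n^{-1}(\theta-\theta_0)|\bigr).
\end{align*}
\end{lemma}
\begin{proof}
Let $\mathfrak f_\theta$ be the integrand in \eqref{lik}. The factors that belong to $Y$ give Gaussian decay in $x_1,\dots,x_n$. So we may differentiate under the integral and integrate by parts. In particular, $\partial_\theta\HH_n$ is the conditional expectation of $\partial_\theta\log\mathfrak f_\theta$ given the observations, where $x_j=\eta_{j/n}$. For a coordinate of $\alpha$, this derivative is a sum of $n$ martingale differences of size $O_*(1)$.

Consider a direction $\ph\in V_i$. Drop the index $i$ from $\beta_i$, write $y_j=x_j^{(i)}$, and put $F(y)=\int_0^y\ph$. Let $w_0=0$, and let $w_j$ be a $C^\infty_\uparrow$ function of $y_0,\dots,y_{j-1}$. Then $\int w_j\partial_{y_j}\mathfrak f_\theta\,\dd x=0$. Hence $\partial_\ph\HH_n$ is also the conditional expectation of
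\begin{align*}
S&=\partial_\ph\log\mathfrak f_\theta-\sum_jw_j\partial_{y_j}\log\mathfrak f_\theta\\
&=n\sum_j\bigl\langle\Omega^{-1}\Delta_j\zeta,\ \Delta_jF(y)-w_j\Delta_j\beta(y)\bigr\rangle\\
&\quad+n\sum_j\Delta_jw\,\Bigl\{\bigl\langle\Omega^{-1}\Delta_j\zeta,e_i-\beta(y_{j-1})\bigr\rangle-\bigl\langle D^{-1}\Delta_j\varepsilon,\Lambda e_i\bigr\rangle\Bigr\}.
\end{align*}
Both sums are martingales. For the first, note that $F$ and $\beta$ are supported on the children $l$ of $i$, and $\Delta_j\zeta^{(l)}$ is independent of the pair $(\FF_{(j-1)/n},y_j)$. By Taylor's formula, the $j$-th summand of $S$ is $O_{(j-1)/n}(a_j)$, where
\begin{align}
a_j^2=|\ph(y_{j-1})-w_j\beta'(y_{j-1})|^2+n(\Delta_jw)^2+n^{-1}(1+w_j^2). \label{aj}
\end{align}
By Jensen's inequality and \eqref{BR}, it suffices to bound $\sum_ja_j^2$. The choice $w=0$ completes the proof of the first assertion. Put $\varrho=1+n^{1/4}|\beta-\beta_0|$, which is at most $1+|R_n^{-1}(\theta-\theta_0)|$.

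Let $\ph\in V_i^1$. Then $\ph=v\beta_0'$ with the rational function $v=\langle\ph,\beta_0'\rangle/|\beta_0'|^2$. By {\bf[C2]}, its real poles are simple and occur at those $z\in\mathcal Z_i$ for which $\ph(z)\ne0$. We let $w$ follow $v(y)$ with a delay. For a function $\bar v$ and an integer $N$, set
\begin{align*}
w_j[\bar v,N]=N^{-1}\sum_{l=1}^{\min(N,j)}\bar v(y_{j-l}).
\end{align*}

\emph{A smooth function.} Let $\bar v\in C^\infty_\uparrow$ and $w=w[\bar v,N]$ with $N=\lfloor\sqrt n\rfloor$. For $j>N$ we have $\bar v(y_{j-1})-w_j=O_*(n^{-1/4})$ and $\Delta_jw=O_*(n^{-3/4})$. For $j\le N$, these quantities are $O_*(1)$ and $O_*(n^{-1/2})$. Therefore
\begin{align}
\sum_j\Bigl\{|(\bar v\beta_0')(y_{j-1})-w_j\beta'(y_{j-1})|^2+n(\Delta_jw)^2+n^{-1}w_j^2\Bigr\}=O_*(n^{1/2}\varrho^2). \label{smooth}
\end{align}
If $\ph\in V_i^2$, all real poles of $v$ lie in $\mathcal Z_i\setminus I_i$. Take $\bar v$ equal to $v$ at distance at least $a$ from this set, and stop $S$ when $y_j$ first comes within $a$ of it. By \eqref{aj} and \eqref{smooth}, the stopped martingale is $O_*(n^{1/4}\varrho)$. By Lemma \ref{tests} (iii), it equals $S$ on $A_n$ outside a negligible event, and in any case $S=O_*(\sqrt n)$. Since $A_n$ is determined by the observations, $1_{A_n}\partial_\ph\HH_n=O_*(n^{1/4}\varrho)$.

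\emph{A pole.} Let $z\in\mathcal Z_i$, $v_r(y)=(y-z)/((y-z)^2+r^2)$, and $w=w[v_r,N]$ with $N=\lfloor n^{2/3}\rfloor$. We claim that
\begin{align}
\sum_j\Bigl\{\Bigl|\frac{\beta_0'(y_{j-1})}{y_{j-1}-z}-w_j\beta'(y_{j-1})\Bigr|^2+n(\Delta_jw)^2+n^{-1}w_j^2\Bigr\}=O_*(n^{5/6}\varrho^2). \label{pole}
\end{align}
Write $g(y)=g_r(y-z)$. Then
\begin{gather*}
|v_r|\le Cg^{1/2}/r,\qquad |v_r'|\le Cg/r^2,\qquad |1-(y-z)v_r(y)|\le Cg(y),\\
g(y')\le g(y)(1+|y-y'|/r)^2 .
\end{gather*}
Let $j>N$, $\tau=(j-1-N)/n$ and $g_j=g(\eta^{(i)}_\tau)$. The oscillation of $\eta^{(i)}$ on $[\tau,(j-1)/n]$ is $O_\tau(r)$. Hence
\begin{gather*}
v_r(y_{j-1})-w_j=O_\tau(g_j/r),\qquad \beta_0'(y_{j-1})=O_\tau(rg_j^{-1/2}),\\
w_j=O_\tau(g_j^{1/2}/r),\qquad \Delta_jw=O_\tau\bigl(g_j/(rN)\bigr).
\end{gather*}
So the $j$-th term of \eqref{pole} is at most
\begin{align*}
g_j\,O_\tau\bigl(1+|\beta-\beta_0|^2r^{-2}+nr^{-2}N^{-2}+n^{-1}r^{-2}\bigr)=g_j\,O_\tau(\varrho^2).
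\end{align*}
Apply Lemma \ref{occupation} to each residue class of $j$ modulo $N$. The sum over $j>N$ is then $O_*(nr\varrho^2)=O_*(n^{5/6}\varrho^2)$. For $j\le N$ we use $z\ne0$, which gives $g(0)\le Cr^2$. Thus $w_j=O_*(1)$ and $\Delta_jw=O_*(1/N)$, and these indices contribute $O_*(n^{2/3})$. This proves \eqref{pole}.

For a general $\ph\in V_i^1$, write $v=\bar v+\sum_zc_z/(\cdot-z)$ with $\bar v\in C^\infty_\uparrow$, and take the corresponding linear combination of the fields $w$ above. By \eqref{aj}, \eqref{smooth} and \eqref{pole}, $\partial_\ph\HH_n=O_*(n^{5/12}\varrho)$. The three bounds together give the second assertion.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{expansion}]
Fix $\ell>q+1$. Let $\LL_n^0$ be the density of the increments under $\PP_0$, which equals $\LL_n(\theta_0)$ by Lemma \ref{structure}. We use the Sobolev--Morrey inequality: on a bounded Lipschitz domain in $\R^q$, the $W^{1,\ell}$ norm controls the supremum norm and the H\"older seminorm of order $1-q/\ell$.

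First let $\Theta'$ be a fixed Lipschitz domain in the parameter space of any model. Suppose that events $A_n$, determined by the observations, are negligible on $\Theta'$. Apply the inequality to $(\LL_n/\LL_n^0)^{1/\ell}$ and change the measure. By the first part of Lemma \ref{score}, for every $L'$,
\begin{align}
\EE_0\Bigl[1_{A_n}\sup_{\Theta'}\frac{\LL_n(\theta)}{\LL_n^0}\Bigr]\le C\int_{\Theta'}\EE_\theta\bigl[1_{A_n}(1+|\partial_\theta\HH_n(\theta)|^\ell)\bigr]\dd\theta=O(n^{-L'}). \label{far}
\end{align}

Now take $A_n$ from Lemma \ref{tests} with $L=2(\ell+q+2)$. Put $\mathbb U_n=R_n^{-1}(\Theta-\theta_0)$ and $\ZZ_n(u)=\LL_n(\theta_0+R_nu)/\LL_n^0$. For $\theta=\theta_0+R_nu$, Lemmas \ref{tests} and \ref{score} and the Cauchy--Schwarz inequality give
\begin{align*}
\EE_0\bigl[1_{A_n}\bigl(\ZZ_n(u)+|\nabla\ZZ_n^{1/\ell}(u)|^\ell\bigr)\bigr]\le\EE_\theta\bigl[1_{A_n}(1+|R_n\partial_\theta\HH_n(\theta)|^\ell)\bigr]\le C(1+|u|)^{-q-2}.
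\end{align*}
Consequently,
\begin{align}
\EE_0\Bigl[1_{A_n}\int_{\mathbb U_n}(1+|u|)\bigl(\ZZ_n+|\nabla\ZZ_n^{1/\ell}|^\ell\bigr)\dd u\Bigr]\le C. \label{sob}
\end{align}

Let $\mathcal B$ be a closed ball around $\theta_0$ in the interior of $\Theta$. For large $n$, every $u$ with $\theta_0+R_nu\in\mathcal B$ is the center of a unit ball contained in $\mathbb U_n$. Use the Sobolev--Morrey inequality and \eqref{sob} on these balls, and use \eqref{far} on $\Theta\setminus\mathcal B$. We obtain, for each $x\ge0$,
\begin{align}
\limsup_n\EE_0\Bigl[1_{A_n}\sup_{u\in\mathbb U_n,\,|u|\ge x}\ZZ_n(u)\Bigr]\le\frac C{1+x}. \label{tail}
\end{align}
On the unit ball around $0$ we also obtain
\begin{align}
1_{A_n}\sup_{0<|u|\le1}|u|^{q/\ell-1}\bigl|\ZZ_n^{1/\ell}(u)-1\bigr|=O_p(1). \label{holder}
\end{align}

By \eqref{holder}, on $A_n$ we have $\ZZ_n\ge2^{-\ell}$ on a ball around $0$ whose inverse radius is $O_p(1)$. Together with \eqref{sob} and {\bf[B]}, this shows that on $A_n$
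\begin{align*}
\log\frac{\mathfrak h_n}{\LL_n^0\det R_n}=\log\int_{\mathbb U_n}\ZZ_n(u)\pi(\theta_0+R_nu)\dd u=O_p(1).
\end{align*}
By \eqref{tail} and $\ZZ_n(0)=1$, also $\HH_n(\hat\theta_n)-\HH_n(\theta_0)=O_p(1)$ on $A_n$. Since $\epsilon$ in Lemma \ref{tests} is arbitrary, both statements hold on $E$. Finally, $\det R_n=n^{-\lambda_m/2}$ on $E$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{rates}]
The maximum of $\ZZ_n$ is at least one, so (i) follows from \eqref{tail}. Part (ii) follows from \eqref{holder}.

Put $\epsilon_n=1/\log n$. Take the polynomial $\beta_i$ of $\hat\theta_n$, delete every coefficient vector of norm below $\epsilon_n$, and call the result $\bar\beta_i$. By (i), $\bar\beta_i=\beta_{i,0}+O_p(n^{-1/4})$, and the two degrees agree with probability tending to one. If $\bar\beta_i$ is constant, set $\hat\eta^{(i)}=0$ and $\hat d_i^1=\hat d_i^2=0$. Otherwise define $\hat\eta^{(i)}$ as in \eqref{track}, with $\bar\beta_i$ in place of $\beta_{i,0}$. Then (iii) holds with $c=\gamma/3$.

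For a non-constant $\bar\beta_i$, let $\mathcal R_i$ be the convex hull of the values of $\hat\eta^{(i)}$. Consider the two quadratic forms on $V_i$
\begin{align*}
|\ph\wedge\bar\beta_i'|^2,\qquad
|\ph\wedge\bar\beta_i'|^2+\epsilon_n^{-1}\int_{\mathcal R_i}|\ph(z)|^21\{|\bar\beta_i'(z)|\le\epsilon_n\}\dd z .
\end{align*}
Let $\hat d_i^1$ and $\hat d_i^2$ be the numbers of their eigenvalues below $\epsilon_n^{1/2}$, and put
\begin{align}
\hat\lambda_{m,n}=q_m-\sum_i\Bigl(\frac{\hat d_i^1}6+\frac{\hat d_i^2}3\Bigr). \label{lambdahat}
\end{align}
Almost surely, no point of $\mathcal Z_i$ is an endpoint of the range of $\eta^{(i)}$. By (iii) and {\bf[C2]}, the two forms therefore differ by $O_p(\epsilon_n)$ from
\begin{align*}
|\ph\wedge\beta_{i,0}'|^2,\qquad |\ph\wedge\beta_{i,0}'|^2+\sum_{z\in I_i}\frac{2|\ph(z)|^2}{|\beta_{i,0}''(z)|}.
\end{align*}
These have kernels $V_i^1$ and $V_i^2$. Since $\lambda_m=q_m-\frac16\dim V^1-\frac13\dim V^2$, (iv) follows.
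\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{selection}]
Let $m\notin\mathfrak M$. By compactness, $\Pi(\Theta_m)$ has positive distance from $\Pi_0$. By Lemma \ref{rough}, the event $\{|\tilde\Pi-\Pi_0|\le n^{-\gamma}\}$ is negligible on $\Theta_m$, and its $\PP_0$-probability tends to one. So \eqref{far} gives $\sup_\theta\LL_{m,n}(\theta)/\LL_n^0=o_p(n^{-L})$ for every $L$.

For $m\in\mathfrak M$, Theorems \ref{expansion} and \ref{rates} show that both $-2\log\mathfrak h_{m,n}$ and $\QBIC^{(m)}_n$ equal
\begin{align*}
-2\log\LL_n^0+\lambda_m\log n+O_p(1).
\end{align*}
The first term does not depend on $m$, and distinct values of $\lambda_m$ differ by at least $1/6$. Both assertions follow.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{direction}]
We remove childless nodes one at a time, as is done for additive noise models in \cite{Rol}. Suppose that $K_\theta$ equals the true matrix function, and let $i$ have no children in the graph of the candidate. With the subscript $0$ referring to \eqref{model}, the $(i,i)$ entries give
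\begin{align*}
\frac1{\omega_i}=\frac1{\omega_{i,0}}+\sum_j\frac{\beta_{i,0}^{(j)}(x^{(i)})^2}{\omega_{j,0}} .
\end{align*}
A positive combination of squares of real polynomials is constant only if each polynomial is constant. So $f_{i,0}$ is linear, and hence zero by assumption. Thus $i$ has no children in the true diagram either, and $\omega_i=\omega_{i,0}$.

In both models, the $i$-th row of $K$ is now $\omega_i^{-1}$ times the $i$-th row of $\mathbb I_k-B$. So the $i$-th structural equations agree. The matrix $K$ is the sum over $j$ of $\omega_j^{-1}$ times the tensor square of the $j$-th row of $\mathbb I_k-B$. Subtracting the $i$-th term leaves the matrices $K$ of the two models with node $i$ removed. Induction on $k$ proves the first claim.

For the second claim, let $m\in\mathfrak M\setminus\{m^*\}$. By the first claim, the spaces $V_i$ of Model $m$ contain those of Model $m^*$, the functions $\beta_{i,0}$ are the same, and $q_m>q_{m^*}$. In passing from $m^*$ to $m$, each of $\dim V^1$ and $\dim V^2$ grows by at most $q_m-q_{m^*}$. Hence $\lambda_m-\lambda_{m^*}\ge(q_m-q_{m^*})/2>0$.
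\end{proof}

\begin{thebibliography}{99}
\bibitem{BPE} B\"uhlmann, P., Peters, J. and Ernest, J. (2014). CAM: Causal additive models, high-dimensional order search and penalized regression. \emph{Ann. Statist.} 42, 2526--2556.
\bibitem{CW} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.
\bibitem{Drton} Drton, M., Gross, E., Kosta, D., Leykin, A., McCormack, A., Sullivant, S. and Windisch, D. (2025). Singular learning theory for factor analysis. arXiv:2511.15419.
\bibitem{EM} Eguchi, S. and Masuda, H. (2018). Schwarz type model comparison for LAQ models. \emph{Bernoulli} 24, 2278--2327.
\bibitem{Gob} Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. \emph{Bernoulli} 7, 899--912.
\bibitem{Hof} Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. \emph{Stochastic Process. Appl.} 97, 147--170.
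\bibitem{IH} Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\bibitem{JR} Jacod, J. and Rosenbaum, M. (2013). Quarticity and other functionals of volatility: efficient estimation. \emph{Ann. Statist.} 41, 1462--1484.
\bibitem{KJ} Kenny, D. A. and Judd, C. M. (1984). Estimating the nonlinear and interactive effects of latent variables. \emph{Psychol. Bull.} 96, 201--210.
\bibitem{KU} Kusano, S. and Uchida, M. (2024). QBIC of SEM for diffusion processes from discrete observations. arXiv:2407.01040.
\bibitem{KU2} Kusano, S. and Uchida, M. (2026). QBIC of SEM for jump-diffusion processes based on high-frequency data. arXiv:2604.12093.
\bibitem{LS} Liptser, R. S. and Shiryaev, A. N. (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.
\bibitem{PMJS} Peters, J., Mooij, J. M., Janzing, D. and Sch\"olkopf, B. (2014). Causal discovery with continuous additive noise models. \emph{J. Mach. Learn. Res.} 15, 2009--2053.
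\bibitem{Rol} Rolland, P., Cevher, V., Kleindessner, M., Russell, C., Janzing, D., Sch\"olkopf, B. and Locatello, F. (2022). Score matching enables causal discovery of nonlinear additive noise models. \emph{Proc. 39th International Conference on Machine Learning}.
\bibitem{Sch} Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.
\bibitem{SC} Singer, A. and Coifman, R. R. (2008). Non-linear independent component analysis with diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 25, 226--239.
\bibitem{Vet} Vetter, M. (2015). Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. \emph{Bernoulli} 21, 2393--2418.
\bibitem{WA} Wall, M. M. and Amemiya, Y. (2000). Estimation for polynomial structural equation models. \emph{J. Amer. Statist. Assoc.} 95, 929--940.
\bibitem{WM} Wang, C. D. and Mykland, P. A. (2014). The estimation of leverage effect with high-frequency data. \emph{J. Amer. Statist. Assoc.} 109, 197--215.
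\bibitem{Wat} Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\bibitem{Yos} Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.} 63, 431--479.
\end{thebibliography}
\end{document}
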